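# Self-Consistent Critics and Global Convergence of On-Policy Natural Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine where natural policy gradient (NPG) with the on-policy Fisher matrix converges in finite-arm bandits with log-linear policies. **First**, we show by example that the known ordering-based conditions do not govern this algorithm. **Second**, we prove two general results.

**(i)** For every feature matrix and almost every reward, with a small constant learning rate, the natural gradient converges from every initialization. Its possible limits correspond exactly to the *self-consistent critics*: linear scores that the regression reproduces when the logits go to infinity in their direction. Global convergence holds *if and only if* each of them ranks the optimal action first.

**(ii)** We characterize the features for which reward order preservation excludes all suboptimal limits, whatever the reference policy. They include paths in any acyclic graph, slates and rankings. They exclude every non-tabular feature set in general position in dimension at least three.

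## 1 Introduction

NPG [1] fits the reward by least squares, weighting each action by its current probability, and adds the fit to the logits. Under function approximation, its guarantees usually bound the suboptimality by a vanishing term plus an approximation error [2–4]. These bounds cannot tell whether the algorithm reaches the optimum when the reward is unrealizable.

Mei et al. [5] showed that *orderings* can settle this question. For a version of NPG with unweighted regression, they proved that global convergence is equivalent to the projected reward ranking the optimal action first. That version takes the same step at every iteration. With on-policy weights, the step changes with the policy and the Fisher matrix can degenerate. We ask what replaces the projected reward, and find that

> *on-policy NPG converges globally exactly when every critic that reproduces itself at infinity ranks the optimal action first.*

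There are two obstacles. **First**, it is not clear that the critic converges. Monotone improvement controls the actions whose probabilities stay positive, whereas the critic also depends on exponentially unlikely actions. **Second**, there can be several limits, and they depend on reward values as well as on their order.

Our contributions are as follows.

- **(i)** We prove that the critic converges for arbitrary features and almost every reward, and we identify all its limits. This gives a necessary and sufficient condition for global convergence (Theorem 1).
- **(ii)** We give a finite condition on the features that decides whether an order-preserved reward can have a suboptimal limit (Theorem 2). We resolve it for several standard action spaces (Proposition 2).

## 2 Settings

There are $K\ge2$ actions, with rewards $r\in\mathbb R^K$ and distinct features $x_a\in\mathbb R^d$, the rows of $X$. Fix a reference policy $\mu$ with full support and let
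$$\pi_\theta(a)\propto\mu(a)\exp(x_a^\top\theta).$$
The setting of [5] has uniform $\mu$. On-policy NPG is
$$\theta_{t+1}=\theta_t+\eta\,(X^\top H_tX)^\dagger X^\top H_t\,r,\qquad H_t=\operatorname{diag}(\pi_t)-\pi_t\pi_t^\top,\tag{1}$$
where $\pi_t=\pi_{\theta_t}$. It *converges globally* if $\pi_t^\top r\to\max r$ from every $\theta_1$.

Call the elements of $\mathcal L=\{X\theta+b\mathbf 1\}$ *scores*. A score is *strict* if its entries are distinct. Following [5], $r$ is *order-preserved* if $r=f(w)$, entrywise, for a score $w$ and a strictly increasing $f$.

For positive weights $p$, let $\Pi_py$ be the score $h$ minimizing $\sum_ap(a)(h(a)-y(a))^2$. Update (1) solves the normal equations of this regression. Hence $\pi_t\propto\mu e^{u_t}$, where
$$u_1=X\theta_1,\qquad u_{t+1}=u_t+\eta\,\hat r(u_t),\qquad \hat r(u):=\Pi_{\mu e^u}\,r.\tag{2}$$
We call $\hat r_t=\hat r(u_t)$ the *critic*. Constants in $u_1$ have no effect, so every score is a possible initialization.

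A *basis* $B$ is a maximal set of actions with affinely independent features. Let $I_By$ be the score that agrees with $y$ on $B$. We use Jacobi's formula, a consequence of Cramer's rule and the Cauchy–Binet identity (see [6]):
$$\Pi_py=\sum_B\omega_B\,I_By,\qquad \omega_B\propto\Delta_B^2\prod_{a\in B}p(a),\qquad\sum_B\omega_B=1.\tag{3}$$
Here $\Delta_B>0$ is the volume of the simplex with vertices $x_a$, $a\in B$. In particular,
$$R:=\max_B\|I_Br\|_\infty$$
bounds $\|r\|_\infty$ and every $\|\hat r(u)\|_\infty$. Since $\pi_t^\top r=\pi_t^\top\hat r_t$, we also have
$$\hat r_t\to z\quad\Longrightarrow\quad u_t/(\eta t)\to z\quad\text{and}\quad\pi_t^\top r\to\max z.\tag{4}$$

The closest earlier result is [5, Theorem 2]. It states that the update $\theta_{t+1}=\theta_t+\eta(X^\top X)^{-1}X^\top r$ converges globally if and only if $X(X^\top X)^{-1}X^\top r$ is uniquely maximized at the optimal action. For Softmax PG, order preservation was introduced in [5], and Lin et al. [7] prove convergence under it together with inner-product conditions on the features.

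For policy-dependent weights, the bounds of [2–4] retain an approximation term, and [8] avoids Fisher degeneracy by regressing under a separate behavior policy. We know of no earlier necessary and sufficient condition for (1), nor of a proof that its update direction converges without realizability. In spirit, Theorem 1 resembles the description of the limiting direction of logistic regression in [9].

## 3 The Limitations of Existing Ordering Conditions

### 3.1 On-Policy NPG Can Fail When the Known Conditions Hold

**Example 1.** Let $X^\top=\begin{bmatrix}0&-1&0&1\\-3&0&1&0\end{bmatrix}$ and $r=(9,8,7,4)^\top$.

The score $X(-2,-1)^\top=(3,2,-1,-2)^\top$ preserves the reward order. The unweighted projection is $(6,2,-2,-2)^\top$, which ranks the optimal action first.

However, every score satisfies $h(1)=2h(2)-3h(3)+2h(4)$. When action 1 is much less likely than the others, the critic nearly interpolates actions 2, 3 and 4, giving $z=(3,8,7,4)^\top$. Following $z$ makes action 1 less likely still.

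Call a basis *greedy* for $z$ if it maximizes $\sum_{a\in B}z(a)$. A strict score has a unique greedy basis. It is found by scanning the actions from best to worst and keeping those outside the affine hull of their predecessors.

**Proposition 1.** *Suppose $z=I_Br$ is strict and has greedy basis $B$. Then, for every $\mu$ and $\eta>0$, we have $\hat r_t\to z$ from a nonempty open set of initializations.*

In Example 1, these runs converge to reward 8. All proofs are in the appendix.

### 3.2 On-Policy NPG Can Succeed When the Projection Misranks

**Example 2** ([5, Example 3]). Let $X^\top=\begin{bmatrix}-1&0&0&2\\0&-2&1&0\end{bmatrix}$, with $r$ near $(9,8,7,6)^\top$.

These rewards are order-preserved, but the unweighted projection ranks action 2 first. The features form a trapezoid. Theorem 2 and Proposition 2 will therefore show that (1), with a small learning rate, converges globally for almost all of these rewards. This leaves the question:

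> *Which vectors must rank the optimal action first for on-policy NPG to converge globally?*

## 4 New Characterizations of Global Convergence

### 4.1 Optimal Action Preservation by Self-Consistent Critics is Necessary and Sufficient

**Intuition.** If the critic tends to $z$, the logits go to infinity in direction $z$, and the regression there should return $z$. Accordingly, call a score $z$ *self-consistent* if, for some score $u$,
$$\lim_{s\to\infty}\hat r(u+sz)=z.\tag{5}$$
The limit always exists: it is the average (3) restricted to the greedy bases of $z$. Condition (5) involves neither a trajectory nor a learning rate.

A strict score is self-consistent exactly when it equals $r$ on its own greedy basis. At the other extreme, constant self-consistent scores correspond to stationary points of the expected reward.

**Theorem 1 (Limits of on-policy NPG).** *Fix $X$ and $\mu$. For Lebesgue-almost every $r$ and every $0<\eta\le1/(6R)$, the following hold.*

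1. *From every initialization, $\hat r_t$ converges to a self-consistent score $z$, and $\pi_t$ converges to a policy with support $\arg\max z$.*
2. *Every self-consistent score is the limit of $\hat r_t$ from some initialization. This part holds for all $r$ and all $\eta>0$.*
3. *NPG converges globally if and only if every self-consistent $z$ satisfies $z(a^*)>z(a)$ for all $a\ne a^*$, where $a^*$ is the optimal action. In that case the suboptimality of each run is $O(e^{-ct})$ for some $c>0$.*

**Proof idea.** We remove actions in layers. Suppose the critic has converged on the actions $F$ in some affine subspace, and condition the policy on the complement of $F$. We show that this conditional policy converges. Its limiting support then enlarges $F$.

The conditional expected reward need not increase, because the logits outside $F$ are linearly tied to those inside. Asymptotically, though, these ties matter only when the total weight outside $F$ has one of finitely many exponential growth rates. We first prove that the growth rate converges. We then use the conditional reward as a Lyapunov function at ordinary rates, and an unnormalized version of it at the exceptional ones.

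### 4.2 Order Preservation is Enough When Greedy Interpolation Does Not Overshoot

**Intuition.** Let $r=f(w)$. The residuals $f(w)-z$ and $w-f^{-1}(z)$ have the same signs. So if $z$ is a weighted fit of $f(w)$, then $w$ is a fit of $f^{-1}(z)$ under other weights. At a suboptimal limit, this second fit must exceed the largest value being fitted.

We say that $X$ has *no overshoot* if
$$\max I_B\psi(z)\le\psi(\max z)\tag{6}$$
for every score $z$, every greedy basis $B$ of $z$, and every nondecreasing $\psi$.

**Theorem 2 (Order preservation).** *The following are equivalent.*

- *(a) $X$ has no overshoot.*
- *(b) For every $\mu$, every $\eta>0$ and every order-preserved $r$, each run whose critic converges satisfies $\pi_t^\top r\to\max r$.*

*If (a) holds, then for every $\mu$ and almost every order-preserved $r$, NPG with $\eta\le1/(6R)$ converges globally at a geometric rate.*

*If a strict score violates (6), there is a nonempty open set of order-preserved rewards on which NPG fails from a nonempty open set of initializations, for every $\mu$ and $\eta$.*

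**Proposition 2.** *The following action spaces have no overshoot:*

- *(a) source–sink paths in any finite directed acyclic graph, with edge-incidence features;*
- *(b) slates of $k$ out of $N$ items, with indicator features;*
- *(c) rankings of $N$ items, with the vector of positions as features;*
- *(d) the four vertices of a trapezoid.*

*A strict score violates (6) for:*

- *(e) any $K\ge d+2$ points in affinely general position in $\mathbb R^d$, when $d\ge3$;*
- *(f) rankings of three items, with permutation matrices as features.*

Part (a) covers trajectories of a deterministic finite-horizon problem whose reward is an increasing function of an additive return. Part (e) shows that generic non-tabular features in dimension at least three always admit a trap. Parts (c) and (f) show that enriching a representation can lose the guarantee.

## 5 Discussions

**Checking the conditions.** On finitely many values, a nondecreasing function is a constant plus a nonnegative combination of thresholds. It therefore suffices to check (6) for threshold functions $\psi$. Greedy bases depend only on the ordering of $z$, including ties, so the check is finite. For a given reward, strict self-consistent scores can be found by enumerating bases. Those with ties require solving the equations (7) below.

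**Scope.** We assume exact gradients. Convergence of the critic is proved only for small learning rates and outside a null set of rewards, which depends on $X$ and $\mu$ alone. If only scores with ties violate (6), our counterexample may need a non-uniform reference policy.

## 6 Conclusions and Future Work

For on-policy NPG, the self-consistent critics play the role that the projected reward plays for unweighted NPG. They describe all limits of the algorithm and identify the representations on which a correct ordering suffices. It remains open whether the critic converges for every reward. Sampled gradients and stochastic transitions are natural next cases.

## A Proofs for Main Results

### A.1 Layered regression and generic rewards

For a set $F$ of actions, let $N(F)$ be the space of scores vanishing on $F$, and let $\mathcal L_F$ be the space of restrictions of scores to $F$.

A *chain* is a sequence of nonempty sets $S_1,\dots,S_m$ with $S_j\cap F_{j-1}=\emptyset$. Here $F_0=\emptyset$, and $F_j$ consists of all actions in the affine hull of $S_1\cup\dots\cup S_j$. The *chain of a score* $z$ takes $S_j=\arg\max_{a\notin F_{j-1}}z(a)$, continuing until $F_m=[K]$.

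The first lemma describes layered least squares, in the sense of [10].

**Lemma 1.** *Fix a chain, positive weights $p$ and $y\in\mathbb R^K$. At most one $g\in\mathcal L_{F_m}$ satisfies*
$$\sum_{a\in S_j}p(a)\,(y(a)-g(a))\,h(a)=0\qquad\text{for all }j\le m,\ h\in N(F_{j-1}).\tag{7}$$
*For the chain of $z$, the solution is $\lim_{s\to\infty}\Pi_{pe^{sz}}y$.*

*Proof.* Suppose the difference of two solutions vanishes on $F_{j-1}$. Using it as $h$ shows that it vanishes on $S_j$, and hence on $F_j$. Uniqueness follows by induction.

For the second claim, the limit exists by (3). Take the normal equation for $h\in N(F_{j-1})$, divide it by the common value of $e^{sz}$ on $S_j$, and let $s\to\infty$. ∎

A nonempty set $S$ disjoint from $F$ is *free over* $F$ if some score equals 0 on $F$ and 1 on $S$. Otherwise it is *pinned*. In the pinned case, linear duality gives $\lambda\in\mathbb R^S$ with $\sum_a\lambda_a=1$ such that
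$$\xi_{F,S}(h):=\sum_{a\in S}\lambda_ah(a)$$
vanishes on $N(F)$. Thus $\xi_{F,S}(h)$ depends only on $h|_F$. Fix one such form for each pinned pair. Let $\Xi$ be the finite set consisting of these forms and the evaluations $h\mapsto h(a)$.

For a chain with $F=F_m$, let $T\subseteq\mathcal L_F$ be the subspace of functions constant on each $S_j$. A *rest pair* is a pair $(u,z)\in(\mathcal L_F/T)\times T$ satisfying (7) with $p=\mu e^u$, $y=r$ and $g=z$. Changing $u$ by an element of $T$ only rescales the equations.

**Lemma 2.** *Almost every $r$ has distinct entries and satisfies the following for every chain.*

- **(G1)** *There are at most countably many rest pairs.*
- **(G2)** *Suppose $\xi,\xi'\in\Xi$ depend only on restrictions to $F_m$. If $\xi(z)=\xi'(z)$ at a rest pair, then $\xi=\xi'$ on $T$.*
- **(G3)** *If $S_m$ is pinned over $F_{m-1}$, every rest pair has $\sum_{a\in S_m}\mu(a)e^{u(a)}(r(a)-z(a))\ne0$.*

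*Proof.* Represent $u$ in a fixed complement of $T$. Layer $j$ of (7) imposes $\dim\mathcal L_{F_j}-\dim\mathcal L_{F_{j-1}}$ independent linear equations on $r$, and different layers involve disjoint coordinates. The total number of equations is $\dim\mathcal L_F$, which is also the dimension of the space of pairs $(u,z)$.

The solutions $(u,z,r)$ therefore form a smooth manifold of dimension $K$. By Sard's theorem, almost every fiber of its projection to $r$ is discrete. This proves (G1).

A violation of (G2) confines $z$ to one of finitely many hyperplanes of $T$. A violation of (G3) adds an equation on $r$, which is independent of the others because $S_m$ is pinned. In either case the solutions form a manifold of dimension $K-1$, whose projection is null. There are only finitely many chains. ∎

### A.2 Proof of Theorem 1

**First part.** Fix $r$ as in Lemma 2 and any run. We inductively construct a chain such that, for each $j\le m$,
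$$\pi_t(\,\cdot\mid F_{j-1}^c)\ \text{ converges to a distribution with support }S_j.\tag{8}$$
We start from the empty chain.

Suppose (8) holds, and write $F=F_m$. Logit differences within each $S_j$ converge, so $u_t|_F$ converges modulo $T$ to some $u$. By the normal equations, every subsequential limit of $\hat r_t|_F$ solves (7) with weights $\mu e^u$. Lemma 1 then gives $\hat r_t|_F\to z$ for some $z$.

The increments of $u_t|_F$ tend to zero modulo $T$, so $z\in T$ and $(u,z)$ is a rest pair. For $\xi,\xi'\in\Xi$ depending only on restrictions to $F$, (G2) yields
$$\xi(z)=\xi'(z)\quad\Longrightarrow\quad\xi(u_t)-\xi'(u_t)\ \text{ converges}.\tag{9}$$

Assume $F\ne[K]$. To extend the chain, we must show that $q_t=\pi_t(\cdot\mid F^c)$ converges.

*Step 1: cluster points.* Define
$$\Lambda_t=\log\sum_{a\notin F}\mu(a)e^{u_t(a)},\qquad\gamma_t=\frac{\Lambda_t}{\eta t},\qquad\nu_t=\frac{\Lambda_{t+1}-\Lambda_t}{\eta},\qquad V_t=\mathbb E_{q_t}r.$$
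A *cluster point* is a subsequential limit $(q,g,\zeta)$ of the bounded sequence $(q_t,\hat r_t,u_t/(\eta t))$. Cluster points form a compact set. Along the defining subsequence, $\gamma_t,\nu_t,V_t,V_{t+1}$ converge respectively to
$$\gamma=\max_{F^c}\zeta,\qquad\nu=\eta^{-1}\log\mathbb E_qe^{\eta g},\qquad V=\mathbb E_qr,\qquad V^+=\frac{\mathbb E_q[re^{\eta g}]}{\mathbb E_qe^{\eta g}}.$$
All four lie in $[-R,R]$. With $S=\operatorname{supp}q$, we have $g=\zeta=z$ on $F$ and $\zeta=\gamma$ on $S$. The normal equations give
$$\mathbb E_q[(r-g)h]=0\qquad(h\in N(F)).\tag{10}$$

Call the cluster point *resting* if $g$ is constant on $S$. Let $T^+$ be the space $T$ of the extended chain $S_1,\dots,S_m,S$. Along the subsequence, the logits on its affine hull converge modulo $T^+$. At a resting point, their limit and $g$ form a rest pair for the extended chain. By (G1), only countably many $q$ occur at resting points.

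*Step 2: an ascent inequality.* Suppose $|b|\le R$ and $\mathbb E_q[(r-g)(g-b)]=0$. We use $|e^x-1-x|\le\frac34x^2$ for $|x|\le1$, together with $|r-b|\le2R$ and $\eta R\le1/6$. This gives
$$e^{\eta(\nu-b)}(V^+-b)=\mathbb E_q[(r-b)e^{\eta(g-b)}]\ \ge\ V-b+\tfrac34\eta\,\mathbb E_q(g-b)^2.\tag{11}$$
Taking $h=g-\zeta$ in (10) shows that (11) always applies with $b=\gamma$.

If $S$ is free over $F$, then (10) also gives $\mathbb E_qg=V$, so (11) applies with every $|b|\le R$. Take $b=\nu$. Then
$$0=\mathbb E_qe^{\eta(g-\nu)}-1\le\eta\left[V-\nu+\tfrac34\eta\,\mathbb E_q(g-\nu)^2\right],$$
and (11) gives $V^+\ge\nu$. Jensen's inequality gives $\nu\ge V$, with equality only at a resting point. Thus
$$S\text{ free}\quad\Longrightarrow\quad V\le\nu\le V^+,\ \text{ and }V=V^+\text{ only at resting points}.\tag{12}$$

If $S$ is pinned, then $\gamma=\xi_{F,S}(\zeta)=\xi_{F,S}(z)$. So $\gamma$ belongs to the finite set
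$$\mathcal E=\{\xi_{F,S'}(z):S'\text{ pinned over }F\}.$$

We claim that
$$\text{no cluster point has }\gamma\in\mathcal E\text{ and }V\ge\gamma\ge V^+.\tag{13}$$
At such a point, (11) would force $V=\gamma$ and $g=\gamma$ on $S$. We would obtain a rest pair for the extended chain. If $S$ is pinned, $V=\gamma$ contradicts (G3).

If $S$ is free, write $\gamma=\xi_{F,S'}(z)$ and pick $a\in S$. Then $\xi_{F,S'}(g)=g(a)$, and (G2) extends this identity to all of $T^+$. But the score that equals 0 on $F$ and 1 on $S$ belongs to $T^+$ and violates it. This proves (13).

*Step 3: $\gamma_t$ converges.* Suppose $c=\limsup\gamma_t>\liminf\gamma_t$. Choose $b_0\in(\liminf\gamma_t,c)$ such that $[b_0,c)\cap\mathcal E=\emptyset$.

We can choose $b\in(b_0,c)$ so that no cluster point with $\gamma\ge b_0$ has $V\ge b\ge V^+$. For free points, (12) excludes this unless $b$ is one of countably many values. Pinned points in this range have $\gamma=c\in\mathcal E$. For those, (13) and compactness exclude it for all $b$ close enough to $c$. Hence, for large $t$,
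$$\gamma_t\ge b_0\ \text{ and }\ V_t\ge b\quad\Longrightarrow\quad V_{t+1}>b.\tag{14}$$

Fix $b_1\in(b,c)$. Since $\gamma_{t+1}=(t\gamma_t+\nu_t)/(t+1)$, the increments of $\gamma_t$ tend to zero. There are infinitely many $t$ with $\gamma_t<b_1\le\gamma_{t+1}$, and at these times $\nu_t\ge b_1$. Their cluster points have $\gamma=b_1$ and are therefore free. By (12), $V_{t+1}>b$ at all sufficiently late such times.

After each of them, let $s>t$ be the first time with $\gamma_{s+1}<b_0$. Then $\nu_s<b_0$, while (14) gives $V_s>b$. A cluster point along these times $s$ has $\gamma=b_0$, so it is free. It also has $\nu\le b_0<b\le V$, contradicting (12).

*Step 4: a Lyapunov sequence.* Let $c=\lim\gamma_t$. We construct $W_t=o(t)$ with two properties along every subsequence defining a cluster point:

- **(P1)** $W_{t+1}-W_t$ has a nonnegative limit.
- **(P2)** If that limit is zero, the point is resting, and $W_t$ tends to an element of a fixed countable subset of $\mathbb R$.

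If $c\notin\mathcal E$, all cluster points are free, and $W_t=V_t$ works by (12).

Suppose $c\in\mathcal E$, say $c=\xi(z)$ with $\xi=\xi_{F,S'}$. By (13), for large $t$ the inequality $V_t\ge c$ implies $V_{t+1}>c$. So $V_t-c$ eventually has a constant sign $\sigma\in\{\pm1\}$. It is also bounded away from zero. Indeed, (13) gives $V^+>c$ at every cluster point if $\sigma=1$, and $V<c$ at every cluster point if $\sigma=-1$. For large $t$, put
$$W_t=\sigma\big(\Lambda_t-\xi(u_t)+\log|V_t-c|\big).$$
Both $\Lambda_t$ and $\xi(u_t)$ equal $\eta ct+o(t)$, so $W_t=o(t)$. The limiting increment is
$$\sigma\log\frac{e^{\eta(\nu-c)}(V^+-c)}{V-c}.$$
By (11) it is nonnegative, and it vanishes only if $g=c$ on $S$.

In that event the point is resting. Moreover $\mathbb E_qg=c\ne V$, so $S$ is pinned and $\xi_{F,S}(z)=c$. With $\lambda$ the coefficients of $\xi_{F,S}$,
$$\Lambda_t-\xi(u_t)=\big[\xi_{F,S}(u_t)-\xi(u_t)\big]-\sum_{a\in S}\lambda_a\log\frac{q_t(a)}{\mu(a)}.$$
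The bracket converges along the whole sequence by (9). The subsequential limit of $W_t$ is therefore finite and determined by $q$. This proves (P2).

*Step 5: $q_t$ converges.* We use the standard argument for Lyapunov functions with few critical values (compare [11]). Suppose $\liminf W_t<\limsup W_t$. Choose $b$ strictly between them and outside the countable set in (P2). Infinitely often, $W_t\ge b>W_{t+1}$. Along these times, (P1) forces $W_{t+1}-W_t\to0$ and $W_t\to b$, contradicting (P2).

So $W_t$ has a limit in $[-\infty,\infty]$. Since $W_t=o(t)$, (P1) implies that some subsequence of increments tends to zero. By (P2), the limit of $W_t$ is finite. All increments then tend to zero, so every cluster point is resting.

It follows that $q_{t+1}-q_t\to0$, so the set of subsequential limits of $q_t$ is connected. It is also countable, and hence is a single point. Its support extends the chain in (8).

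*Step 6: the limit.* The induction ends with $F_m=[K]$. Thus $\hat r_t\to z$ on all actions, and $u_t/(\eta t)\to z$. By (8), each $S_j$ is contained in $\arg\max_{F_{j-1}^c}z$.

Conversely, suppose $a\notin F_{j-1}$ has the same $z$-value as $a'\in S_j$. By (9), $u_t(a)-u_t(a')$ converges, so $a\in S_j$. The chain is therefore the chain of $z$, and Lemma 1 shows that $z$ is self-consistent. The claim about $\pi_t$ is (8) for $j=1$.

**Second part.** We use the Lyapunov–Perron construction. Let $z$ satisfy (5) at $u$, and put $G(v)=\lim_s\hat r(v+sz)$. By (3), $G$ is smooth. The difference $\hat r(v+sz)-G(v)$ and its $v$-derivative decay exponentially in $s$, uniformly for $v$ near $u$.

Writing $u_t=u+\eta tz+e_t$ turns (2) into
$$e_{t+1}=Ae_t+n_t(e_t),\qquad A=\mathrm{Id}+\eta\,DG(u).$$
For some $C$ and $\beta\in(0,1)$, we have $\|n_t(0)\|\le C\beta^t$, and $n_t$ is $C(\delta+\beta^t)$-Lipschitz on each small ball of radius $\delta$ about zero.

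Choose $\rho\in(\beta,1)$ different from the moduli of the eigenvalues of $A$. Let $P_-$ and $P_+$ be the spectral projections for moduli below and above $\rho$. On sequences with norm $\sup_{t\ge t_0}\rho^{t_0-t}\|e_t\|$, the operator
$$(\Gamma y)_t=\sum_{t_0\le s<t}A^{t-1-s}P_-y_s-\sum_{s\ge t}A^{t-1-s}P_+y_s$$
is bounded independently of $t_0$. It satisfies $(\Gamma y)_{t+1}=A(\Gamma y)_t+y_t$.

For small $\delta$ and then large $t_0$, the map $e\mapsto\Gamma\big((n_t(e_t))_t\big)$ is a contraction of the $\delta$-ball. Its fixed point gives a run, started at $u_{t_0}$, with $e_t\to0$. On this run $\hat r_t\to z$.

**Third part.** By the first two parts and (4), the possible limiting rewards are exactly the numbers $\max z$ with $z$ self-consistent. Taking $j=1$ and $h=\mathbf 1$ in (7) shows that $\max z$ is an average of $r$ over $\arg\max z$, with positive weights. It equals $r(a^*)$ exactly when $\arg\max z=\{a^*\}$. The geometric rate then follows from $u_t/(\eta t)\to z$. ∎

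### A.3 Proof of Proposition 1

Since $B$ is the unique greedy basis, (3) gives constants $C,\kappa>0$ with
$$\|\hat r(sz+e)-z\|\le Ce^{-\kappa s}\qquad(s\ge0,\ \|e\|\le2).$$
Choose $s$ so large that $\eta C\sum_{i\ge0}e^{-\kappa(s+\eta i)}<1$, and start at $u_1=sz+e_1$ with $\|e_1\|<1$. By induction, $u_t=(s+\eta(t-1))z+e_t$ with $\|e_t\|<2$. Hence $\hat r_t\to z$. ∎

### A.4 Proof of Theorem 2

**(a) implies (b).** Write $r=f(w)$, choosing $f$ to be an increasing piecewise linear bijection of $\mathbb R$ with finitely many pieces. Suppose $\hat r_t\to z$, and put $y_t=f^{-1}(\hat r_t)$. Entrywise,
$$\pi_t\,(r-\hat r_t)=p_t\,(w-y_t),$$
where $p_t/\pi_t$ lies between the smallest and largest slopes of $f$. The left side is orthogonal to $\mathcal L$, so $w=\Pi_{p_t}y_t$.

By (4), the coefficients in (3) of bases that are not greedy for $z$ tend to zero. Also $y_t\to f^{-1}(z)$. Thus $w$ is a convex combination of the scores $I_Bf^{-1}(z)$ with $B$ greedy for $z$. Now (6) gives $\max w\le f^{-1}(\max z)$. Equivalently, $\max r\le\max z=\lim\pi_t^\top r$.

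The global convergence statement follows from Theorem 1.

**(b) implies (a).** Let $z,B,\psi$ violate (6). The violation is a strict inequality involving finitely many values, so we may take $\psi$ to be an increasing bijection of $\mathbb R$. Let $p'$ equal 1 on $B$ and $\varepsilon$ elsewhere, and put
$$w=\lim_{s\to\infty}\Pi_{p'e^{sz}}\psi(z).$$
By (3), $w\to I_B\psi(z)$ as $\varepsilon\to0$. Fix $\varepsilon>0$ with $\max w>\psi(\max z)$. Then $r=\psi^{-1}(w)$ is order-preserved and $\max r>\max z$.

The vectors $r-z$ and $w-\psi(z)$ have the same signs. Hence $p(r-z)=p'(w-\psi(z))$ for some positive $p$. Lemma 1, applied to both sides, shows that $z$ satisfies (5) with $\mu\propto p$ and $u=0$. Theorem 1(2) and (4) now give a run violating (b).

**Strict violations.** Suppose also that $z$ is strict. Choose a strict score $w$ close to $I_B\psi(z)$. It orders $B$ as $z$ does, and its maximum lies outside $B$. Choose a strictly increasing $f$ with $f(w)=z$ on $B$, and let $r=f(w)$. Then $I_Br=z$ and $\max z<\max r$.

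Every nearby $r'$ is order-preserved. Moreover $I_Br'$ is strict, has greedy basis $B$, and has maximum below $\max r'$. Proposition 1 and (4) finish the proof. ∎

## B Proof of Proposition 2

Fix $z$ and $\psi$, and let $M=\max z$. Call an action *leading* if it lies outside the affine hull of the actions with strictly larger score. Every member of a greedy basis is leading, since otherwise an exchange would improve the basis. For (a)–(c), it therefore suffices to find a score $h\le\psi(M)$ that equals $\psi(z)$ on all leading actions.

**(a)** Let $m(e)$ and $m(s)$ be the best scores of paths through edge $e$ and node $s$. In the style of the performance difference identity, define
$$h(P)=\psi(M)+\sum_{e=(s,s')\in P}\big[\psi(m(e))-\psi(m(s))\big]\le\psi(M).$$

Suppose $P=\alpha\beta$ splits at a node where both its prefix and its suffix are strictly suboptimal. With optimal replacements $\alpha^*$ and $\beta^*$,
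$$x_P=x_{\alpha^*\beta}+x_{\alpha\beta^*}-x_{\alpha^*\beta^*},$$
so $P$ is not leading.

Now let $P$ be leading. If it is optimal, every summand vanishes. Otherwise, write its edges as $e_i=(s_{i-1},s_i)$, and let $s_k$ be the last node at which its prefix is optimal. Its suffix is optimal from $s_{k+1}$ onward. Consequently:

- $m(e_i)=m(s_i)$ for $i\le k$;
- $m(e_{k+1})=z(P)$;
- $m(e_i)=m(s_{i-1})$ for $i>k+1$.

The sum telescopes to $h(P)=\psi(z(P))$.

**(b)** Write $z(A)=\sum_{i\in A}\theta_i$ with $\theta_1\ge\dots\ge\theta_N$, and let $g(\ell)=\psi(M)-\psi(M-\ell)$. Define
$$\theta_i'=g(\theta_i-\theta_{k+1})\quad(i\le k),\qquad\theta_j'=\theta_k'-g(\theta_k-\theta_j)\quad(j>k).$$
Let $h$ be the score with item weights $\theta'$, shifted so that $h([k])=\psi(M)$. Since $\theta'_i\ge\theta'_k\ge\theta'_j$, we have $h\le\psi(M)$.

Every slate is obtained from $[k]$ by disjoint swaps $(i,j)$ with $i\le k<j$. It lies in the affine hull of $[k]$ and the corresponding single-swap slates. In a leading slate, at most one swap therefore has positive loss.

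That swap cannot have both $\theta_i>\theta_k$ and $\theta_j<\theta_{k+1}$. Otherwise the identity $(i,j)=(i,k+1)+(k,j)-(k,k+1)$ would express it through swaps of smaller loss. Thus every swap has $\theta_i=\theta_k$ or $\theta_j=\theta_{k+1}$. In either case $\theta_i'-\theta_j'=g(\theta_i-\theta_j)$, so $h=\psi(z)$ on leading slates.

**(c)** Relabel the items so that a maximizer $v$ has $x_v=(1,\dots,N)$. Let $v_i$ exchange positions $i$ and $i+1$. Every ranking satisfies
$$x_a=x_v+\sum_in_i(x_{v_i}-x_v),\qquad n_i=\sum_{l\le i}(x_a(l)-l)\in\mathbb Z_{\ge0}.$$
Let $h$ interpolate $\psi(z)$ at $v,v_1,\dots,v_{N-1}$. Then $h\le\psi(M)$.

If $z(a)=M$, every $v_i$ with $n_i>0$ has score $M$, so $h(a)=\psi(M)$. If $a$ is leading and $z(a)<M$, some $i$ with $n_i\ge1$ has $z(v_i)\le z(a)$. This forces $n_i=1$, with all other terms having zero loss. Hence $h(a)=\psi(z(v_i))=\psi(z(a))$.

**(d)** A greedy basis omits a vertex $a'$ of smallest score. Label the others so that $x_a-x_{a'}=\beta(x_b-x_{b'})$ with $\beta>0$. Then $z(b)\ge z(b')$. The interpolant $h=I_B\psi(z)$ satisfies
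$$h(a')=h(a)-\beta\,(h(b)-h(b'))\le h(a)\le\psi(M).$$

**(e)** Suppose no strict score violates (6), and let $P$ be the convex hull of the features. The greedy basis of a strict score consists of its top $d+1$ actions. Taking $\psi$ to indicate the top $d$ shows that those $d$ actions always span a facet of $P$.

Let $v$ be a vertex of $P$. The hull of the other features is full-dimensional and has a facet visible from $v$. This facet contains a set $Q$ of exactly $d$ actions. Some score is therefore constant on $Q$, larger at $v$, and smaller on all remaining actions.

By perturbing this score, we can make the top $d$ actions consist of $v$ and any $d-1$ members of $Q$. Each such set spans a facet of $P$, so the neighbors of $v$ are exactly $Q$. Thus $P$ is simple. It is also simplicial by general position. A simple and simplicial polytope of dimension at least three is a simplex [12].

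Hence $P=\operatorname{conv}(\{v\}\cup Q)$. Since $K\ge d+2$, there is a remaining action. Its score is smaller than the score at every vertex of $P$, a contradiction.

**(f)** The scores are exactly the vectors whose sums over odd and over even permutations agree. Assign $8,1,0$ to the odd permutations and $4,3,2$ to the even ones. The greedy basis omits the action with score 0. For $\psi(x)=\mathbf 1\{x\ge2\}$, the interpolant at that action is $3-1-0=2>1$. ∎
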